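# Self-Calibrating Visual Inertial Filters Decalibrate at Standstill: Small-Noise Drift Laws and Their Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual inertial filters often estimate the calibration of their own sensors. Observability analysis says that a standstill gives them little to learn from, but it does not say what their estimates do during one. We answer this question for the extended Kalman filter with a synchronized global shutter camera and a fixed set of landmarks, in the limit where all noise and prior standard deviations are proportional to a small $\sigma$. Although the model and its Gaussian noise covariances are correct, the calibration drifts down the gradient of the entropy of the filter's innovations. When the inertial measurement unit (IMU) intrinsics, camera intrinsics, extrinsics, and landmarks are all estimated, the drift reaches the size of the reported uncertainty after order $1/\sigma$ frames. When the camera calibration and landmarks are known, the estimated IMU gain matrix comes arbitrarily close to singular in order $1/\sigma^2$ frames, while its reported standard deviations remain $O(\sigma)$. For a single bias-free gyroscope axis under stationary Gaussian tremor, the limiting gain collapses to zero exactly when the tremor variance is at most half the product of the two sensors' per-frame noise standard deviations. One extra term in the update cancels the drift at standstill and under noise-level tremor, without detecting motion.

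## I. Introduction

Visual inertial odometry (VIO) tracks a platform by combining a camera with an IMU. For inexpensive sensors, it is common to place the calibration parameters in the state of an extended Kalman filter (EKF) [1]–[3]. Huai et al. [1] showed that these parameters are weakly observable under general motion. They also used keyframes to prevent position drift during standstills. Their standstill experiments, however, were run with self-calibration disabled.

This paper asks what happens when it is left on. One might expect unobservable parameters to stay where they were. Instead, the filter takes IMU noise for motion, sees that the camera does not confirm this motion, and lowers the IMU gains. Scaling down all sensor noise does not slow the drift, because the filter then trusts the sensors correspondingly more.

We make this precise for a global shutter EKF with persistent landmarks in the small-noise limit. First, we identify the mean calibration update with the negative gradient of the innovation entropy. This gives the onset of the drift when IMU intrinsics, camera intrinsics, extrinsics, and landmarks are estimated together (Theorem 1).

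Then, for known camera parameters and landmarks, we derive a differential equation that governs changes of order one in the IMU intrinsics (Theorem 2). At standstill, its solution approaches the singular gain matrices (Corollary 1). The same analysis yields a compensated update (Corollary 2).

Lastly, for one gyroscope axis, we solve the equation and find exactly how much tremor prevents collapse (Theorem 3). In that model, exact Bayesian inference fails too if it treats the IMU readings as control inputs (Proposition 1).

Section II reviews earlier work, and Section III specifies the filter. Sections IV and V give the general and single-axis results. Section VI concludes. All proofs are in the appendices.

## II. Related Work

### A. Observability and Consistency

The observability of the full camera-IMU calibration is studied in [1], [3]. Yang et al. [3] list degenerate motions and show experimentally that self-calibration can hurt under them. Schneider et al. [4] calibrate on selected informative segments. Recent work describes trajectories on which a measurement delay is unidentifiable [5]. These analyses concern what the data can determine. They do not give the path of the estimate along undetermined directions.

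A stationary EKF can gain spurious information [6]. This effect has been traced to changing linearization points and is treated by first-estimate Jacobians [7], [8]. Anchored landmarks are analyzed in [9]. The drift found here moves the mean of the estimate, and first-estimate Jacobians for position and velocity do not remove it.

The closest navigation study is by Kelly et al. [10]. They show that an EKF estimating a time delay is prone to bias, and they note that its Jacobian depends on the latest input sample. Their mechanism concerns the delay, whereas our sensors are synchronized. Burnett et al. [11] compare the IMU as an input with the IMU as a measurement, without estimating gains.

### B. Estimation with Noisy Inputs

Noise in a regressor attenuates the estimated coefficient. This errors-in-variables effect is classical [12], and so are its correction by subtracting a mean from the score [12], [13] and the failure of likelihood methods with many nuisance parameters [14]. Ljung [15] analyzed the EKF as a parameter estimator for linear systems through an averaged differential equation. We use these ideas, together with Friedland's two-stage filter [16].

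To our knowledge, the drift law for the nonlinear visual inertial EKF, the approach to a singular gain matrix, and the tremor threshold are new.

## III. Filter with Self-Calibration

### A. Notation

All standard deviations are proportional to $\sigma\to0$, with the sampling rates fixed. Let $L=\log(1/\sigma)$. We write $\tilde O(\alpha)$ for a quantity bounded by a constant times $\alpha$ times a fixed power of $L$, uniformly in the frame index. "With high probability" means with probability tending to one as $\sigma\to0$.

### B. Measurements and State Variables

We use the IMU model of [1]. A reading $u=(\omega_m,a_m)$ with bias $b$ is converted to angular rate and specific force by

$$
\mathcal M(u-b),\qquad \mathcal M=\begin{bmatrix}M_g&-M_gT_s\\0&M_a\end{bmatrix}.
$$

The matrices $M_g$ and $M_a$ are invertible, and $M_a$ is lower triangular. Each reading is used in one frame interval. The bias takes one random-walk step per frame. A synchronized global shutter camera observes the same landmarks in every frame.

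The dynamic state $x\in\mathbb R^{15}$ holds the pose in a fixed chart, the velocity, and the bias. For the analysis, we measure the estimated bias relative to the true one. The constant vector $\theta$, in an open set $\Theta$, holds any selection of IMU intrinsics, camera intrinsics, extrinsics, and landmark positions. Its true value is $\theta^\circ$.

Let $\sigma w_k$ collect the bias step and the deviations of the bias-free readings from their rest values. Write the image measurement as $\bar y+\sigma\eta_k$, where $\bar y$ is the noise-free image at rest. The prediction and residual are

$$
\hat x_k^-=f(\hat x_{k-1},\hat\theta_{k-1},\sigma w_k),\qquad
e_k=\bar y+\sigma\eta_k-c(\hat x_k^-,\hat\theta_{k-1}),
$$

where $f$ is the smooth inertial integrator and $c$ is the smooth projection function. The filter uses $A_k=f_x$, $D_k=f_\theta$, $B_k=f_w$, $C_k=c_x$, and $H_k=c_\theta$ at these arguments.

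### C. Assumptions

**A1 (rest states).** There is a smooth family $x_*(\theta)$ with $f(x_*(\theta),\theta,0)=x_*(\theta)$. The point $x_*(\theta^\circ)$ is the true rest state and has image $\bar y$. Let $A,B,C,D,H$ be the Jacobians at $(x_*(\theta),\theta,0)$. Then $(A,C)$ is observable and $(A,B)$ is controllable. At $\theta^\circ$, with $R$ as in A2,

$$
C^\top R^{-1}N=0,\qquad N:=Cx_*'+H. \tag{1}
$$

For the usual integrators, A1 holds when the projection Jacobian with respect to pose has rank six. Every pose is a fixed point of $f$ with zero velocity and suitable biases, and (1) is obtained by choosing the pose as a suitable affine function of $\theta$. Successive poses reveal the velocity and biases, which gives observability. The only left eigenvectors of $A$ are bias covectors, and these are excited by the bias steps, which gives controllability.

The space $\ker N$ consists of the parameter changes that a change of pose can hide from a static camera.

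**A2 (data).** The sequence $\xi_k=(w_k,\eta_k)$, $k\in\mathbb Z$, is a sum of two independent parts.

- The *noise* is i.i.d. $\mathcal N(0,\operatorname{diag}(Q,R))$, with $Q,R\succ0$. The filter uses the correct covariances $\sigma^2Q$ and $\sigma^2R$.
- The *tremor* is $(w_k^{t},Cm_k)$, where $m_k=Am_{k-1}+Bw_k^{t}$ with matrices at $\theta^\circ$. The process $(m_k,w_k^{t})$ is centered, stationary, and Gaussian, with exponentially decaying covariances.

Thus tremor is a real motion of the same order as the noise. Adding second-order terms of size $\tilde O(\sigma^2)$ to its measurements changes none of the estimates below. *Standstill* means zero tremor.

**A3 (initialization).** The initial error is $\mathcal N(0,\sigma^2P_0)$ and independent of $\xi$, with $P_0\succ0$ fixed. The filter starts from this covariance.

### D. Filter Workflow

Write the joint covariance of $(x,\theta)$ as

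$$
\sigma^2\begin{bmatrix}p+sJ^{-1}s^\top&sJ^{-1}\\J^{-1}s^\top&J^{-1}\end{bmatrix}.
$$

Conditioning first on $\theta$ puts the EKF exactly in two-stage form [16]:

$$
\begin{aligned}
p_k^-&=A_kp_{k-1}A_k^\top+B_kQB_k^\top, & S_k&=C_kp_k^-C_k^\top+R,\\
K_k&=p_k^-C_k^\top S_k^{-1}, & p_k&=(I-K_kC_k)p_k^-,\\
s_k^-&=A_ks_{k-1}+D_k, & \psi_k&=C_ks_k^-+H_k,\\
s_k&=s_k^--K_k\psi_k, & J_k&=J_{k-1}+\psi_k^\top S_k^{-1}\psi_k,\\
\hat\theta_k&=\hat\theta_{k-1}+J_k^{-1}\psi_k^\top S_k^{-1}e_k, &
\hat x_k&=\hat x_k^-+K_ke_k+s_k(\hat\theta_k-\hat\theta_{k-1}).
\end{aligned}\tag{2}
$$

The *ideal filter*, marked by a superscript $0$, is the Kalman filter for the model linearized once at $(x_*(\theta^\circ),\theta^\circ,0)$. It has the same initial values and is driven by the same $\xi$. At standstill it is exactly consistent. Appendix C shows that

$$
J_n^0=nW+J_*+O(\gamma^n),\qquad W=N^\top R^{-1}N, \tag{3}
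$$

for some $\gamma<1$ and $J_*\succeq J_0$. Hence $(J_n^0)^{-1}=\Pi+O(1/n)$, where $\Pi\succeq0$ has range $\ker N$. The matrix $\sigma^2\Pi$ is the uncertainty that the ideal filter retains after a long standstill.

## IV. Drift Analysis

### A. Drift Analysis Fundamentals

For fixed $\theta$, let $P(\theta)$, $S(\theta)$, and $K(\theta)$ be the steady values of $p_k$, $S_k$, and $K_k$ for the matrices $A,B,C$. They exist and are smooth, and $(I-KC)A$ is stable [17]. Up to a constant, the innovation entropy is

$$
h(\theta)=\tfrac12\log\det S(\theta).
$$

Its gradient is unchanged when $Q$ and $R$ are multiplied by a common factor.

Let $z_k$ and $E_k$ be the stationary solution of

$$
z_k^-=Az_{k-1}+Bw_k,\qquad E_k=\eta_k-Cz_k^-,\qquad z_k=z_k^-+KE_k. \tag{4}
$$

Let $\Psi_k=-\partial_\theta E_k$, where $A,B,C$ are differentiated along $x_*(\theta)$ and $K$ is held fixed. Define

$$
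g(\theta)=\mathbb E[\Psi_k^\top S^{-1}E_k],\qquad F(\theta)=\mathbb E[\Psi_k^\top S^{-1}\Psi_k].
$$

**Lemma 1.** *Assume A1 and A2.*

*(a) At standstill, $g=-\nabla h$ on $\Theta$. With tremor, $g(\theta^\circ)=-\nabla h(\theta^\circ)$.*

*(b) Fix the camera parameters, landmarks, and rest pose. Then $h$ has a positive derivative along the scaling $\mathcal M\mapsto\lambda\mathcal M$, and $h\to\infty$ as $\|\mathcal M\|\to\infty$.*

The mean update $g$ is nonzero even at the true calibration because the same IMU noise enters the Jacobian and the residual.

### B. Onset of Drift with Unknown Landmarks

**Theorem 1.** *Assume A1–A3 and fix $T>0$. With high probability, for all $1\le n\le T/\sigma$,*

$$
\hat\theta_n=\hat\theta_n^0-\sigma^2n\,\Pi\nabla h(\theta^\circ)+\tilde O(\sigma^2\sqrt n),\qquad
J_n^{-1}=\Pi+O(1/n)+\tilde O(\sigma).
$$

*If $\theta$ contains $M_g$ and $M_a$, then $\Pi\nabla h(\theta^\circ)\ne0$.*

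In particular, at standstill and for $n=\lfloor t/\sigma\rfloor$ with $t>0$,

$$
(\hat\theta_n-\theta^\circ)/\sigma\ \Rightarrow\ \mathcal N\big(-t\,\Pi\nabla h(\theta^\circ),\,\Pi\big).
$$

The reported covariance matches that of the ideal filter to leading order, so it gives no warning. Meanwhile the mean error, measured in reported standard deviations, grows linearly in $t$.

### C. Long-Term Drift with Known Landmarks

We now assume

$$
c(x_*(\theta),\theta)=\bar y\quad\text{for all }\theta\in\Theta. \tag{5}
$$

This holds when the camera parameters and landmarks are known and $\theta$ consists of IMU intrinsics.

**Theorem 2.** *Assume A1–A3 and (5). Suppose that the solution of*

$$
\dot\theta=J^{-1}g(\theta),\qquad \dot J=F(\theta),\qquad \theta(0)=\theta^\circ,\quad J(0)=J_* \tag{6}
$$

*stays in $\Theta$ on $[0,T]$. Then, with high probability, for $L^2\le n\le T/\sigma^2$,*

$$
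\hat\theta_n=\theta(\sigma^2n)+\tilde O(\sigma),\qquad J_n=J(\sigma^2n)+\tilde O(\sigma).
$$

At standstill, (6) is gradient descent on $h$. The growth of $J$ slows the descent but cannot stop it.

**Corollary 1.** *Assume A1–A3, a standstill, and known camera parameters and landmarks. Let $\theta=(M_g,T_s,M_a)$. For each $\varepsilon>0$ there is a $T$, independent of $\sigma$, such that with high probability*

$$
|\det\hat M_g\,\det\hat M_a|<\varepsilon\quad\text{at frame }\lfloor T/\sigma^2\rfloor.
$$

*The reported covariance of $\theta$ never exceeds its initial value $\sigma^2J_0^{-1}$.*

### D. Compensation

Replace the parameter update in (2) by

$$
\hat\theta_k=\hat\theta_{k-1}+J_k^{-1}\big[\psi_k^\top S_k^{-1}e_k+\sigma^2\nabla h(\hat\theta_{k-1})\big]. \tag{7}
$$

In an ordinary EKF, this means multiplying the $\theta$-columns of the updated covariance by $\nabla h$ and adding the result to the state. The gradient comes from a steady-state Riccati equation and needs no motion detector.

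**Corollary 2.** *Assume A1–A3, use (7), and fix $T>0$. With high probability, $\hat\theta_n=\hat\theta_n^0+\tilde O(\sigma^2\sqrt n)$ for $n\le T/\sigma$. If (5) also holds, then $\hat\theta_n-\theta^\circ=\tilde O(\sigma)$ for $n\le T/\sigma^2$.*

The correction acts on the mean. On the longer time scale, the covariance still shrinks according to $\dot J=F(\theta^\circ)$.

### E. Discussions on Extensions

Suppose the pose and velocity columns of $A_k$ are altered by a matrix that is linear in the previous correction $\hat x_{k-1}-\hat x_{k-1}^-$, up to $\tilde O(\sigma^2)$. First-estimate Jacobians for position and velocity have this form. So do error-state formulations for pose and velocity without a covariance reset, once they are expressed in the fixed chart. Appendix E shows that Theorem 1 and Corollary 1 hold for these filters too.

## V. Single-Axis Study

### A. Collapse and the Tremor Threshold

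Consider a heading measured by a camera and propagated by a bias-free gyroscope with gain $M>0$:

$$
f=x+Mw,\qquad c=x,\qquad Q=q^2,\qquad R=r^2,\qquad \rho=q/r.
$$

The true gain is $1$. We take $P_0$ diagonal, so $J_*=J_0$, and write $\sigma_M^2=\sigma^2/J_0$ for the prior variance of the gain. Let $v=\operatorname{Var}m_k$. Theorem 2 applies with $x_*=0$.

**Theorem 3.** *For this model, under A2, the solution of (6) exists for all $\tau\ge0$, and $M(\tau)$ decreases.*

*(a) At standstill, $J(\tau)M(\tau)=J_0$ and*

$$
\frac{\tau}{J_0}=\Gamma(1)-\Gamma(M(\tau)),\qquad
\Gamma(M)=\frac1\rho\Big[\sqrt{4+\rho^2M^2}-2\operatorname{arsinh}\frac{2}{\rho M}\Big].
$$

*(b) The gain tends to zero if and only if*

$$
v\le qr/2.
$$

*Otherwise it tends to a limit $M_\infty\in(0,1)$, which satisfies*

$$
1-M_\infty\ \ge\ \frac{\rho M_\infty^2}{\sqrt{4+\rho^2M_\infty^2}}\cdot\frac{q^2}{\mathbb E(m_k-m_{k-1})^2}.
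$$

The threshold does not depend on the shape of the tremor spectrum. Any nonzero tremor determines $M$ from noise-free data, so observability alone does not prevent collapse.

For illustration, take the simulation values of [1]: gyroscope noise $1.2\times10^{-3}$ rad/s/$\sqrt{\text{Hz}}$, 20 frames per second, and $\sigma_M=0.005$. Take a heading noise of $1/(350\sqrt{50})$ rad, as for 50 one-pixel observations at a focal length of 350 pixels. Then $\rho\approx0.66$, and frame $n$ corresponds to $\tau/J_0=n\sigma_M^2$. The table evaluates the limiting formulas and is not a simulation.

| Quantity | Value |
|---|---|
| Initial loss of gain at standstill | 0.95% per minute |
| Time to drift by $3\sigma_M$ | about 95 s |
| Time for the gain to halve | about 72 min |
| Critical tremor amplitude | 0.013° RMS |
| Limiting gain error at a tremor rate of 1°/s RMS | more than 2.7% |

### B. Exact Inference

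The filter approximates the model $x_k=x_{k-1}+M(u_k-\nu_k)$, $y_k=x_k+\eta_k$. Here the readings $u_k$ are treated as known inputs, independent of the white Gaussian noises $\nu_k$ and $\eta_k$, whose variances are $q^2$ and $r^2$. The next result needs no small-noise limit.

**Proposition 1.** *Let $x_0=0$ be known, and let the prior of $M$ have a positive continuous density on $[M_-,M_+]\subset(0,\infty)$. At standstill, the exact posterior of this model converges in probability to the point mass at $M_-$.*

The failure thus persists without linearization. Its source is the independence assumption, since at rest the reading equals its own noise.

## VI. Conclusion and Future Work

In the small-noise limit, a correctly tuned self-calibrating EKF at standstill descends the entropy of its innovations. We proved the onset of this drift with unknown landmarks and camera parameters. With these known, we proved that the drift carries the IMU gain matrix toward singularity. Adding the entropy gradient to the update cancels it.

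The analysis does not cover time offset, rolling shutter, landmark turnover, structureless updates, or outlier gating, so it is not a theorem about the complete filter of [1]. The long-term flow with unknown landmarks and the effect of (7) during large motions remain open.

## Appendix A: Proof of Lemma 1

(a) At standstill, for every $\theta$ and every stabilizing $K$, (4) is the error recursion of a constant-gain filter for $(A,B,C)$ with noise covariances $Q$ and $R$. Let $\Sigma(\theta,K)=\operatorname{Cov}E_k$. Kalman optimality gives $\Sigma(\theta,K)\succeq S(\theta)$, with equality at $K(\theta)$. Hence $\partial_K\Sigma=0$ there. Writing $\Psi^{(i)}$ for the $i$th column of $\Psi_k$, we get

$$
\partial_iS=-\mathbb E\big[\Psi^{(i)}E_k^\top+E_k\Psi^{(i)\top}\big],\qquad
\partial_ih=\tfrac12\operatorname{tr}(S^{-1}\partial_iS)=-g_i.
$$

With tremor, $E_k$ and $\Psi_k$ split into independent centered noise and tremor parts. At $\theta^\circ$, the tremor part of (4) is $z_k=z_k^-=m_k$ and $E_k=0$. It therefore adds nothing to $g(\theta^\circ)$.

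(b) Multiply the bias coordinate by $\mathcal M$, which leaves $S$ unchanged. Now $A$ and $C$ do not depend on $\mathcal M$, and $B$ is linear in $\mathcal M$. Put $\bar A=A(I-KC)$. At $\lambda=1$, the derivative $Y$ of the steady predicted covariance $P^-$ solves $Y=\bar AY\bar A^\top+2BQB^\top$. Thus

$$
\frac{dh}{d\lambda}=\sum_{j\ge0}\big\|S^{-1/2}C\bar A^jBQ^{1/2}\big\|_F^2>0,
$$

because $(\bar A,C)$ is observable and $B\ne0$.

Let $\mathcal O$ be the observability matrix over 15 frames. It has full column rank. In steady state, the covariance of 15 successive measurements given the past has determinant $(\det S)^{15}$ and dominates $I\otimes R+\mathcal OP^-\mathcal O^\top$. Moreover, $P^-\succeq BQB^\top$, whose bias block is $\mathcal MQ_b\mathcal M^\top$ with $Q_b\succ0$. So $(\det S)^{15}\ge(\det R)^{15}(1+c_0\|\mathcal M\|^2)$ for some $c_0>0$. ∎

## Appendix B: Expansion of the Filter

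**Probability bounds.** With high probability, the initial error is at most $\sigma L$, $|\xi_k|\le L$ for $0\le k\le T/\sigma^2$, and $|\xi_k|\le L+|k|$ for $k<0$. We work on this event. On it, $z_k,E_k,\Psi_k=O(L)$, uniformly on compact subsets of $\Theta$.

We also use centered sums of $n$ polynomials of degree $d\le2$ in stably filtered versions of $\xi$, with bounded deterministic coefficients. Such a sum has variance $O(n)$, by Isserlis' formula and the decay of covariances. A Gaussian polynomial $Y$ of degree $d$ satisfies $\Pr(|Y|\ge t\|Y\|_2)\le\exp(-c_0t^{2/d})$ for $t\ge2$ [18, Ch. 6]. By a union bound, with high probability each of the finitely many sequences of sums used below is

$$
O(L^d\sqrt n)\quad\text{for all }n\le T/\sigma^2. \tag{8}
$$

**Scaled variables.** Choose a reference $\theta^r$. It is either $\theta^\circ$ or, under (5), any point of a fixed compact set, in which case $N=0$. Unindexed matrices and the solution of (4) are evaluated at $\theta^r$. Define

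$$
\delta_k=\frac{\hat\theta_k-\theta^r}{\sigma},\quad
X_k=\frac{\hat x_k-x_*(\theta^r)}{\sigma},\quad
Z_k=X_k-s_k\delta_k,\quad
\bar e_k=\frac{e_k}{\sigma}+\psi_k\delta_{k-1}.
$$

Define $X_k^-$ likewise, and put $Z_k^-=X_k^--s_k^-\delta_{k-1}$. Then (2) gives exactly

$$
Z_k=Z_k^-+K_k\bar e_k,\qquad J_k\delta_k=J_{k-1}\delta_{k-1}+\psi_k^\top S_k^{-1}\bar e_k. \tag{9}
$$

In the next lemma, the ideal filter is linearized at the reference and starts from the actual filter's values at frame $k_0$.

**Lemma 2.** *Suppose $p_{k_0}$ and $s_{k_0}$ are bounded and $X_k,\delta_k=\tilde O(1)$ for $k_0\le k<n$. There is a $\gamma<1$ such that, with $\epsilon_k=\gamma^{k-k_0}$, the following hold for $k_0<k\le n$.*

*(i) Each of $p_k,S_k,K_k,s_k,\psi_k,Z_k,\bar e_k$ differs from its ideal counterpart by $\tilde O(\sigma)$.*

*(ii) $(p_k^0,S_k^0,s_k^0,\psi_k^0)=(P,S,x_*',N)+O(\epsilon_k)$ and $(Z_k^0,\bar e_k^0)=(z_k,E_k)+\tilde O(\epsilon_k)$.*

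*(iii) For each unit vector $a\in\ker N$, there are matrices $G_j=O(\gamma^j)$, depending only on $a$ and $\theta^r$, such that*

$$
(\psi_k-\psi_k^0)a=\sigma\Psi_ka+\sigma U_k+\tilde O(\sigma^2+\sigma\epsilon_k),\qquad U_k=\sum_{j=k_0}^{k-1}G_{k-j}\delta_j.
$$

*Proof.* We enlarge $\gamma<1$ when necessary. All Jacobians are within $\tilde O(\sigma)$ of their reference values. Taylor expansion gives

$$
Z_k^-=A_kZ_{k-1}+B_kw_k+\tilde O(\sigma),\qquad \bar e_k=\eta_k-C_kZ_k^-+\tilde O(\sigma). \tag{10}
$$

The ideal filter obeys (10) with the reference matrices and no remainders.

The reference Riccati iteration converges to $P$ uniformly from bounded sets [17]. Its derivative at $P$ is congruence by the stable matrix $(I-KC)A$. Hence some iterate maps the initial set into a ball around $P$ and contracts that ball. It follows that $p_k^0=P+O(\epsilon_k)$ and $p_k-p_k^0=\tilde O(\sigma)$. Therefore

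$$
(I-K_kC_k)A_k=(I-KC)A+O(\epsilon_k)+\tilde O(\sigma),
$$

and products of these matrices decay geometrically. They are the transition matrices of both $s_k$ and $Z_k$. Subtracting the ideal recursions proves (i).

By (1), $S_k^0R^{-1}N=N$. Thus

$$
(S_k^0)^{-1}N=R^{-1}N,\qquad K_k^0N=0. \tag{11}
$$

Differentiating the rest equation gives $x_*'=Ax_*'+D$. So $t_k=s_k^0-x_*'$ satisfies

$$
t_k=(I-K_k^0C)At_{k-1},\qquad \psi_k^0=N+CAt_{k-1}. \tag{12}
$$

Hence $t_k=O(\epsilon_k)$. Comparing the ideal versions of (9) and (10) with (4) completes (ii).

For (iii), put $d_k=(s_k-s_k^0)a$, $d_k^-=(s_k^--s_k^{0-})a$, and $\phi_k=(\psi_k-\psi_k^0)a$. Then $d_{k_0}=0$ and

$$
\begin{aligned}
d_k^-&=A_kd_{k-1}+\big[(A_k-A)s_{k-1}^0+D_k-D\big]a,\\
\phi_k&=C_kd_k^-+\big[(C_k-C)s_k^{0-}+H_k-H\big]a,\\
d_k&=d_k^--K_k\phi_k-(K_k-K_k^0)\psi_k^0a.
\end{aligned}
$$

We discard errors of size $\tilde O(\sigma^2+\sigma\epsilon_k)$. The last term is such an error, since $Na=0$. Outside the brackets, $A_k,C_k,K_k$ may be replaced by $A,C,K$. Inside them, $s^0$ may be replaced by $x_*'$.

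By (i) and (ii), $X_{k-1}=z_{k-1}+x_*'\delta_{k-1}$ and $X_k^-=z_k^-+x_*'\delta_{k-1}$, up to $\tilde O(\sigma+\epsilon_k)$. By the symmetry of second derivatives, the two bracketed terms are therefore

$$
\sigma\big[(\partial_aA)z_{k-1}+(\partial_aB)w_k\big]\quad\text{and}\quad\sigma(\partial_aC)z_k^-,
$$

each plus $\sigma$ times a fixed linear function of $\delta_{k-1}$. Without the $\delta$ terms, the system is $\sigma$ times the derivative of (4) along $a$ at fixed $K$, whose stationary output is $\sigma\Psi_ka$. The $\delta$ terms pass through the same stable system and produce $\sigma U_k$. Stability also bounds the effect of the initial value and of the discarded errors. ∎

## Appendix C: Proof of Theorem 1

Take $\theta^r=\theta^\circ$ and $k_0=0$.

**The ideal filter.** By (1), (11), and (12), the information gained at frame $k$ is $W$ plus a positive semidefinite matrix of size $O(\gamma^{2k})$. This proves (3). In particular, $(J_n^0)^{-1}N^\top=O(1/n)$. Also $N^\top(S_k^0)^{-1}\bar e_k^0=N^\top R^{-1}\eta_k$, so

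$$
J_n^0\delta_n^0=N^\top R^{-1}\sum_{k\le n}\eta_k+O(L).
$$

By (8), $\delta_n^0=O(L)$ and $N\delta_n^0=O(L/\sqrt n)$. By stability, $Z_n^0=O(L)$.

We now use induction on $n\le T/\sigma$, with the hypothesis $|X_k|,|\delta_k|\le L^2$ for $k<n$. Lemma 2 then applies.

**The covariance.** For $k\le n$, we have $J_k=kW+\tilde O(1)$ and $J_k\succeq J_0$. Hence $J_k^{-1}(kW)=\tilde O(1)$. Since $W$ and $N^\top$ have the same range,

$$
J_k^{-1}N^\top=\tilde O(1/k). \tag{13}
$$

The difference $J_n-J_n^0$ is $\tilde O(\sigma n)$. Its block on $\ker N\times\ker N$ is $\sum_k\tilde O(\sigma^2+\sigma\gamma^k)=\tilde O(\sigma)$. In the product $J_n^{-1}(J_n-J_n^0)(J_n^0)^{-1}$, each other block meets a factor $\tilde O(1/n)$. Thus $J_n^{-1}=(J_n^0)^{-1}+\tilde O(\sigma)$, as claimed.

From (2), (13), and $\psi_k=N+\tilde O(\sigma+\gamma^k)$, we also get $\delta_k-\delta_{k-1}=\tilde O(1/k+\sigma)$. So $\delta_k$, and hence $U_k$, has total variation $\tilde O(1)$ up to frame $n$.

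**The estimate.** Sum (9) for both filters and subtract. This gives $J_n(\delta_n-\delta_n^0)=\Delta_n$, where

$$
\Delta_n=\sum_{k\le n}\Big[\psi_k^\top S_k^{-1}(\bar e_k-\psi_k\delta_n^0)-\psi_k^{0\top}(S_k^0)^{-1}(\bar e_k^0-\psi_k^0\delta_n^0)\Big].
$$

By Lemma 2(i), $\Delta_n=\tilde O(\sigma n)$. By (13), its component orthogonal to $\ker N$ contributes only $\tilde O(\sigma)$ to $\delta_n-\delta_n^0$.

For $a$ in an orthonormal basis of $\ker N$, we have $\psi_k^0a=O(\gamma^k)$. Lemma 2 therefore gives

$$
a^\top\Delta_n=\sigma\sum_{k\le n}(\Psi_ka+U_k)^\top S^{-1}(E_k-N\delta_n^0)+\tilde O(\sigma).
$$

The terms containing $N\delta_n^0$ total $\tilde O(\sigma\sqrt n)$. So does $\sigma\sum_kU_k^\top S^{-1}E_k$, by summation by parts, the variation bound on $U_k$, and (8) for $\sum_kE_k$. By (8), the remaining sum is $\sigma n\,a^\top g(\theta^\circ)+\tilde O(\sigma\sqrt n)$. Since $\Pi$ vanishes on $(\ker N)^\perp$,

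$$
\delta_n-\delta_n^0=\sigma n\,\Pi g(\theta^\circ)+\tilde O(\sigma\sqrt n).
$$

Hence $\delta_n=O(L)$ and $X_n=Z_n+s_n\delta_n=O(L)$, which closes the induction for small $\sigma$. Lemma 1(a) gives the stated drift.

Finally, the direction that scales $M_g$ and $M_a$ lies in $\ker N$. By Lemma 1(b), $h$ has a positive derivative along it. So $\nabla h(\theta^\circ)\notin(\ker N)^\perp=\ker\Pi$. ∎

## Appendix D: Proofs of Theorem 2 and the Corollaries

*Proof of Theorem 2.* Here $N=0$. Put $\ell=\lceil L^2\rceil$, so that $\gamma^\ell$ is smaller than any power of $\sigma$. Let $\mathcal K\subset\Theta$ be a compact neighborhood of the path $\theta([0,T])$. We argue up to the first exit of $\hat\theta$ from $\mathcal K$.

We claim that for $k\ge\ell$,

$$
|\hat x_k-x_*(\hat\theta_k)|\le\sigma L^2,\quad
|\hat\theta_k-\hat\theta_{k-1}|\le\sigma,\quad
\|p_k-P(\hat\theta_k)\|+\|s_k-x_*'(\hat\theta_k)\|\le1. \tag{14}
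$$

For $\ell\le k\le2\ell$, this follows from Appendix C. That appendix also gives $\psi_k=\tilde O(\sigma)$ and $(\hat\theta_k,J_k)=(\theta^\circ,J_*)+\tilde O(\sigma)$ on this range.

For $k>2\ell$, apply Lemma 2 with $k_0=k-\ell$ and $\theta^r=\hat\theta_{k-1}$. Its hypotheses follow from (14) at the earlier frames. Since $\delta_{k-1}=0$, it gives

$$
(p_k,s_k,\psi_k,Z_k,e_k/\sigma)=(P,x_*',0,z_k,E_k)+\tilde O(\sigma).
$$

As $J_k\succeq J_0$, we get $\hat\theta_k-\hat\theta_{k-1}=\tilde O(\sigma^2)$ and $X_k=O(L)$. This proves (14).

Every parameter increment from frame $\ell$ on is thus $\tilde O(\sigma^2)$. So $\delta_j=\tilde O(\sigma)$ throughout each window, and Lemma 2(iii) yields $\psi_k=\sigma\Psi_k(\hat\theta_{k-1})+\tilde O(\sigma^2)$. For $\zeta_k=(\hat\theta_k,J_k)$, we obtain

$$
\zeta_k=\zeta_{k-1}+\sigma^2Y_k(\zeta_{k-1})+\tilde O(\sigma^3),\qquad
Y_k(\theta,J)=\big(J^{-1}\Psi_k^\top S^{-1}E_k,\ \Psi_k^\top S^{-1}\Psi_k\big).
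$$

The mean of $Y_k$ at a fixed argument is the vector field of (6).

Let $\bar\zeta_k$ be the solution of (6) at time $\sigma^2k$. It is deterministic, so (8) bounds the centered partial sums of $\sigma^2Y_k(\bar\zeta_{k-1})$ by $\tilde O(\sigma)$. On $\mathcal K\times\{J\succeq J_0\}$, the map $Y_k$ has a Lipschitz constant

$$
\Lambda_k=O\Big(\big(\textstyle\sum_{j\ge0}\gamma^j|\xi_{k-j}|\big)^2\Big),
$$

whose mean is bounded. Therefore

$$
|\zeta_n-\bar\zeta_n|\le\tilde O(\sigma)+\sigma^2\sum_{2\ell<k\le n}\Lambda_k|\zeta_{k-1}-\bar\zeta_{k-1}|.
$$

By Markov's inequality, $\sigma^2\sum_{k\le T/\sigma^2}\Lambda_k\le\log L$ with high probability. Gronwall's inequality now gives $|\zeta_n-\bar\zeta_n|=\tilde O(\sigma)$. This also rules out an exit from $\mathcal K$. ∎

*Proof of Corollary 1.* Along (6), $\dot h=-\nabla h^\top J^{-1}\nabla h\le0$. So $\mathcal M$ is bounded, by Lemma 1(b).

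Suppose that $|\det\mathcal M|\ge\varepsilon/2$ on the maximal interval of existence. Then $M_g^{-1}$, $M_a^{-1}$, and $T_s$ are bounded too, so $\theta$ stays in a compact subset of $\Theta$. There $F$ is bounded. Hence the solution is global and $\|J(\tau)\|=O(1+\tau)$.

By Lemma 1(b), $|\nabla h|$ is bounded away from zero on this compact set. Thus $\dot h\le-c_0/(1+\tau)$ for some $c_0>0$, and $h\to-\infty$. This contradicts $S\succeq R$. So $|\det\mathcal M|<\varepsilon/2$ at some time $T$, and Theorem 2 applies. The covariance statement is $J_n\succeq J_0$. ∎

*Proof of Corollary 2.* The update (7) leaves the recursion for $Z_k$, and hence Lemma 2, unchanged. It adds $\sigma\nabla h(\hat\theta_{k-1})$ to the second equation of (9).

In Appendix C, the bound on $\delta_k-\delta_{k-1}$ is preserved, and $\Delta_n$ gains $\sigma n\nabla h(\theta^\circ)+\tilde O(\sigma)$. In the proof of Theorem 2, the first component of $Y_k$ gains $J^{-1}\nabla h$. Both proofs thus hold with $g+\nabla h$ in place of $g$. This vanishes at $\theta^\circ$ by Lemma 1(a). The new limiting solution is $\theta(\tau)=\theta^\circ$, $J(\tau)=J_*+\tau F(\theta^\circ)$, which exists for all $\tau$. ∎

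## Appendix E: Modified Jacobians

The modification in Section IV-E is $\tilde O(\sigma)$, so Lemma 2(i) and (ii) still hold. By these and $KN=0$, the correction at frame $k-1$, divided by $\sigma$, is

$$
KE_{k-1}+x_*'(\delta_{k-1}-\delta_{k-2})+\tilde O(\sigma+\epsilon_k).
$$

In (iii), the modification therefore changes the $G_j$ and adds to $\Psi_ka$ a stable linear function of $E_{k-1},E_{k-2},\dots$. At $\theta^\circ$, the sequence $E_k$ is white. The added term is uncorrelated with $E_k$, so Appendix C gives the same drift.

In the setting of Corollary 1, only the bias rows of $x_*'$ are nonzero. The modification annihilates $x_*'$, so (iii) and Appendix D are unchanged. ∎

## Appendix F: Proofs for the Single Axis

*Proof of Theorem 3.* Put $\alpha=1-K=r^2/S$. The Riccati equation reads $(1-\alpha)^2/\alpha=\rho^2M^2$. Hence

$$
h=\log r+\operatorname{arsinh}\frac{\rho M}{2},\qquad h'=\frac{\rho}{\sqrt{4+\rho^2M^2}}.
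$$

Equation (4) gives

$$
E_k=\alpha E_{k-1}+\eta_k-\eta_{k-1}-Mw_k,\qquad \Psi_k=\alpha\Psi_{k-1}+w_k.
$$

For the noise part, $\mathbb E[\Psi_kE_k]=-M\,\mathbb E\Psi_k^2$. By Lemma 1(a), this part contributes $-h'$ to $g$, and therefore $h'/M$ to $F$.

For the tremor part, $w_k^t=m_k-m_{k-1}$, so $E_k=(1-M)\Psi_k$. Let $\mu$ be the spectral measure of $m$. It has a density and total mass $v$. Put $\beta(\omega)=4\sin^2(\omega/2)$. Since $S|1-\alpha e^{i\omega}|^2=r^2(\rho^2M^2+\beta)$, we obtain

$$
g=(1-M)V-h',\qquad F=V+\frac{h'}{M},\qquad V(M)=\frac1{r^2}\int\frac{\beta\,d\mu}{\rho^2M^2+\beta}.
$$

It follows that $\frac{d}{d\tau}(JM)=FM+g=V\ge0$. Since $g(1)<0$, the gain stays at most $1$. Thus $\dot M\ge-h'/J\ge-\rho M/(2J_0)$, so $M$ stays positive and the solution is global.

At standstill, $JM=J_0$ and $\dot M=-Mh'/J_0$. Since $\Gamma'=1/(Mh')$, part (a) follows, and $M\to0$.

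Now let $v>0$. The sign of $g$ is that of $\Phi-1$, where

$$
\Phi(M)=\frac{(1-M)V}{h'}=\frac{1-M}{qr}\int\frac{\beta\sqrt{4+\rho^2M^2}}{\rho^2M^2+\beta}\,d\mu.
$$

For $0<\beta\le4$, the function $x\mapsto\sqrt{4+x}/(x+\beta)$ decreases on $[0,\infty)$. So $\Phi$ decreases strictly on $(0,1]$, from $\Phi(0+)=2v/(qr)$ to $\Phi(1)=0$. Consequently $g<0$ on $(0,1]$ if $v\le qr/2$. Otherwise $g$ has exactly one zero in $(0,1)$, which the solution cannot cross.

In both cases $M$ decreases to a limit $M_\infty$. If $M_\infty>0$, then $J=O(1+\tau)$, so $\int d\tau/J=\infty$, which forces $g(M_\infty)=0$. This proves the threshold. The final inequality follows from $g(M_\infty)=0$ and $V\le\mathbb E(m_k-m_{k-1})^2/(q^2M^2)$. ∎

*Proof of Proposition 1.* Let $\mathsf T$ be the $n\times n$ lower triangular matrix of ones. The model assigns $y-M\mathsf Tu$ the centered Gaussian law with covariance $\Sigma_n(M)=r^2I+M^2q^2\mathsf T\mathsf T^\top$. Up to a constant, its negative log-likelihood is $\frac12\log\det\Sigma_n+\frac12\chi_n$, where $\chi_n$ is the associated quadratic form.

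At standstill, $y/r$ and $u/q$ are independent standard Gaussian vectors. Let $l_i$ be the singular values of $\mathsf T$. In the singular bases,

$$
\chi_n(M)=\sum_{i=1}^n(y_i'\cos\varphi_i-u_i'\sin\varphi_i)^2,\qquad\tan\varphi_i=\rho Ml_i,
$$

where the $y_i'$ and $u_i'$ are independent standard Gaussians. For each $M$, this is chi-squared with $n$ degrees of freedom. Its derivative in $\log M$ is at most $\sum_i(y_i'^2+u_i'^2)$ in absolute value. A finite net then shows that $\chi_n/n\to1$ uniformly on $[M_-,M_+]$, in probability.

The determinant of $\Sigma_n$ is the product of the innovation variances. Hence $\frac1{2n}\log\det\Sigma_n(M)\to h(M)$, and the convergence is uniform by monotonicity in $M$. The likelihood is therefore proportional to $\exp[-nh(M)+o_P(n)]$, uniformly in $M$. Since $h$ is strictly increasing, the posterior concentrates at $M_-$. ∎

## References

[1] J. Huai, Y. Lin, Y. Zhuang, C. Toth, and D. Chen, "Observability analysis and keyframe-based filtering for visual inertial odometry with full self-calibration," arXiv:2201.04989, 2022.

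[2] M. Li, H. Yu, X. Zheng, and A. I. Mourikis, "High-fidelity sensor modeling and self-calibration in vision-aided inertial navigation," *Proc. ICRA*, 2014.

[3] Y. Yang, P. Geneva, X. Zuo, and G. Huang, "Online self-calibration for visual-inertial navigation systems: Models, analysis and degeneracy," arXiv:2201.09170, 2022.

[4] T. Schneider et al., "Observability-aware self-calibration of visual and inertial sensors for ego-motion estimation," arXiv:1901.07242, 2019.

[5] J. Kelly, P. T. Kyaw, and M. Giamou, "Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays," arXiv:2607.03699, 2026.

[6] S. J. Julier and J. K. Uhlmann, "A counter example to the theory of simultaneous localization and map building," *Proc. ICRA*, 2001.

[7] G. Huang, A. I. Mourikis, and S. I. Roumeliotis, "Observability-based rules for designing consistent EKF SLAM estimators," *Int. J. Robot. Res.*, 2010.

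[8] M. Li and A. I. Mourikis, "High-precision, consistent EKF-based visual-inertial odometry," *Int. J. Robot. Res.*, 2013.

[9] M. Cohen, V. Korotkine, and J. R. Forbes, "Observability and consistency analysis for visual-inertial navigation with anchored feature parameterizations," arXiv:2606.19307, 2026.

[10] J. Kelly, C. Grebe, and M. Giamou, "A question of time: Revisiting the use of recursive filtering for temporal calibration of multisensor systems," arXiv:2106.00391, 2021.

[11] K. Burnett, A. P. Schoellig, and T. D. Barfoot, "IMU as an input vs. a measurement of the state in inertial-aided state estimation," arXiv:2403.05968, 2024.

[12] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, 2007.

[13] T. Nakamura, "Corrected score function for errors-in-variables models: Methodology and application to generalized linear models," *Biometrika*, 1990.

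[14] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, 1948.

[15] L. Ljung, "Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems," *IEEE Trans. Autom. Control*, 1979.

[16] B. Friedland, "Treatment of bias in recursive filtering," *IEEE Trans. Autom. Control*, 1969.

[17] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
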